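# On the best possible rate of working set selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition method solves a convex quadratic optimization problem with $m$ variables, box constraints and $k$ equality constraints by changing at most $q$ variables at a time. Its progress is governed by the rate that the chosen working set certifies. Simon showed that, for Support Vector Machines ($k=1$), finding a set of maximum rate is NP-hard when $q$ is part of the input. We ask how large this maximum is in the worst case. For all $1\le k<q\le m$, the answer is the largest fraction $a/N$ with $am-(q-k)N\le k$. For Support Vector Machines, this is the successor of $(q-1)/m$ in the Farey sequence of order $m$ if $q-1$ and $m$ are coprime, and $(q-1)/m$ otherwise. The existence of such sets rests on a variant of an inequality of Bogdanov and Chelnokov. We construct matching examples for all parameters and show that, for fixed $k$ and a given gradient, the rate is attained in $O(m)$ arithmetic operations. We then ask whether $k$ can be replaced, in the simpler guarantee $(q-k)/m$, by a function of the size $\gamma$ of the largest circuit of the constraint matrix. It can, but the function must be at least exponential. For network constraints, the smallest such function is $2^{\Theta(\gamma)}$.

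*Keywords:* Support vector machines; Decomposition method; Working set selection; Rate certifying sets; Lower bounds

## 1. Introduction

Training a Support Vector Machine (SVM) means solving a convex quadratic optimization problem whose matrix is usually too large to be stored. The decomposition method therefore optimizes over a small "working set" of variables in each iteration and keeps the others fixed.

A working set can be judged by how much the linearized cost decreases when only its variables may move. If this decrease is at least $\alpha$ times the distance of the current cost from the optimum, the set is called $\alpha$-rate certifying. The polynomial iteration bounds in [8,9] are derived from guarantees on $\alpha$. Simon [12] studied the policy that always selects a set of maximum rate. For SVM-optimization, he showed that the best pair is found in linear time from two sorted lists, while finding the best set of variable size is NP-hard. In this paper, we determine what this policy can guarantee. Since it maximizes the rate, our negative results apply to every other policy as well.

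### 1.1. Our results

Consider problems with $m$ variables and $k$ equality constraints, and working sets of size at most $q$, where $1\le k<q\le m$. We show that the largest rate that can be guaranteed is

$$\rho(m,k,q):=\max\left\{\frac aN \;\middle|\; a,N \text{ positive integers},\ am-(q-k)N\le k\right\}. \tag{1}$$

For *fixed* $k$, a set with this rate can be computed from the gradient in linear time, for any $q$ and without sorted lists (see Section 3). Section 4 contains examples in which no set does better. For $k=1$, ordinary soft margin SVMs with one-dimensional data come arbitrarily close to the bound. Thus the NP-hard policy has exactly the same worst-case rate as a linear time policy.

The rate $\rho$ is always within a factor 2 of $(q-k)/(m-k)$, but it does not grow steadily with $q$. For instance, if $k\ge m/2-1$, it equals $1/2$ for every $q$ with $(m+k)/2\le q<m$.

For *large* $k$, one might hope that the relevant parameter is the size $\gamma$ of the largest circuit (minimal dependent set of columns) of the constraint matrix. Indeed $\gamma\le k+1$, and sets of size $\gamma$ always achieve a positive rate. In Section 5, we show that $(q-\lambda)/m$ is a valid rate for $\lambda=2\cdot\gamma!$, and for $\lambda=2^{\gamma+1}$ in the case of network constraints. We also construct networks showing that a $\lambda$ which is valid for all $q$ must be at least $2^{\lfloor\gamma/10\rfloor}/3$ when $\gamma\ge10$.

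All these results concern a single iteration. We claim no lower bound on the number of iterations.

### 1.2. Related work on rates and sparse sums

For pairs in SVM-optimization, the guaranteed rate was raised from $1/m^2$ [8] to $1/m$ [9] and then to $1/(m-1)$ [7]; see [12, Remark 15]. For general $k$ and $q=k+1$, List and Simon [9] obtain the rate $1/m$ from a basic solution of a linear program, in linear time for fixed $k$. The same argument yields $(q-k)/m$ for larger $q$. Conformal decomposition [11], as used by Tseng and Yun [13], gives $1/(m-k)$ for $q=k+1$. Formula (1) contains all these bounds. It exceeds $(q-k)/m$ only slightly when $k$ is small, and by an unbounded factor when $k$ is close to $m$.

The closest earlier result comes from combinatorics. Bogdanov and Chelnokov [1] proved that, among $m$ non-negative vectors in $\mathbb R^D$, one can choose at most $(am+D(N-1))/N$ whose sum is coordinatewise at least $a/N$ times the total. They showed that this is sharp when $m$ is large enough in terms of $D$ and $a/N$. The case $a/N=1/2$ also appears in fair division [6,10], and Goldberg et al. [6] split a set of items into several parts while cutting few of them.

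The bound in our Lemma 4 is the bound of [1], stated for signed vectors and with equality of the sums. Our contribution there is the running time. Sharpness for large $m$ does not determine the best rate, because $N$ and $k$ in (1) may both be of order $m$. Lemma 6 covers all parameters, and as a by-product it settles the problem of [1] for all $m\ge D\ge2$ (Corollary 10).

The positive results of Section 5 use two structural theorems from [2,4]. The idea of contracting largest circuits repeatedly is taken from work on the depth of matroids [3,4].

## 2. Preliminaries

We use the setting of [12]. A problem $\mathcal P$ has the form

$$\min_x\ f(x)=\tfrac12x^\top Qx-w^\top x\quad\text{s.t.}\quad Ax=b,\ l\le x\le r,$$

where $Q\in\mathbb R^{m\times m}$ is positive semi-definite and $A\in\mathbb R^{k\times m}$ has columns $A_1,\dots,A_m$. The optimal cost is denoted by $f_*$.

**Example 1.** SVM-optimization has the single equality constraint $y^\top x=0$, where $y\in\{-1,1\}^m$ is the vector of labels. Consider the soft margin SVM with parameter $C>0$, linear kernel and data $t_1,\dots,t_m\in\mathbb R$. After each variable is multiplied by its label, the dual problem reads

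$$\min_x\ \tfrac12\Big(\sum_i t_ix_i\Big)^2-\sum_i y_ix_i\quad\text{s.t.}\quad\sum_i x_i=0, \tag{2}$$

with $[l_i,r_i]=[0,C]$ if $y_i=1$ and $[l_i,r_i]=[-C,0]$ if $y_i=-1$.

Let $x$ be feasible for $\mathcal P$, and put $c=-\nabla f(x)$. A *direction* is a vector $d$ with $Ad=0$ and $l\le x+d\le r$. Its *gain* is $c^\top d$, and its *support* is the set of its non-zero coordinates. Let $\sigma(x|I)$ be the largest gain of a direction with support in $I$. This is the function that Exact Working Set Selection maximizes [12, Remark 16]. We write

$$\sigma_q(x):=\max_{|I|\le q}\sigma(x|I),\qquad \sigma(x):=\sigma_m(x).$$

Convexity implies

$$f(x)-f_*\le\sigma(x), \tag{3}$$

with equality if $Q=0$. The set $I$ is *$\alpha$-rate certifying* if $\sigma(x|I)\ge\alpha(f(x)-f_*)$.

Running times count comparisons and arithmetic operations, including rounding to integers. A number in $[0,1]$ is *fractional* if it is neither 0 nor 1. We will repeatedly use the following standard procedure.

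**Lemma 2.** *Given $v_1,\dots,v_n\in\mathbb R^D$ and $\theta\in[0,1]^n$, one can compute in $O(D^2n)$ steps a vector $\theta'\in[0,1]^n$ with at most $D$ fractional coordinates such that $\sum_i\theta'_iv_i=\sum_i\theta_iv_i$. Only fractional coordinates of $\theta$ are changed.*

**Proof.** We scan the fractional coordinates and keep a set $F$ of those scanned ones that are still fractional. The vectors indexed by $F$ will be linearly independent. We complete them to a basis of $\mathbb R^D$ and maintain the inverse of this basis.

If the next vector $v_i$ lies outside their span, we add $i$ to $F$. Otherwise, we move $\theta$ along the unique linear dependence on $F\cup\{i\}$ until a coordinate reaches 0 or 1. The coordinates that remain fractional have independent vectors and form the new $F$. Either case requires at most one basis exchange and $O(D^2)$ steps. □

In the remainder of this section and in Sections 3 and 4, we assume $1\le k<q\le m$ and write $s:=q-k$ and $\rho:=\rho(m,k,q)$. A pair $(a,N)$ of positive integers is *admissible* if $am-sN\le k$.

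**Lemma 3.** *The maximum in* (1) *exists and is attained with $N\le m$. Moreover,*

$$\max\left\{\frac sm,\ \frac1{\lceil(m-k)/s\rceil}\right\}\le\rho\le\frac s{m-k}.$$

**Proof.** The pairs $(s,m)$ and $(1,\lceil(m-k)/s\rceil)$ are admissible. If $(a,N)$ is admissible with $a/N>s/m$ and $N>m$, then $(a-s,N-m)$ is admissible and has a larger ratio. Hence only the finitely many admissible pairs with $N\le m$ matter. Finally, every admissible pair satisfies $a(m-k)\le am-k\le sN$. □

In particular, $\rho\le 1$, and an optimal pair is found in $O(m)$ steps by trying $a=\lfloor(sN+k)/m\rfloor$ for $N=1,\dots,m$.

## 3. Linear time construction of a rate certifying set

We start from a direction of gain $\sigma(x)$ and shrink its coordinates so that many of them vanish. The tool is the following version of the inequality from [1].

**Lemma 4.** *Let $v_1,\dots,v_m\in\mathbb R^D$, and let $1\le a\le N$ be integers. There exists $\theta\in[0,1]^m$ with*

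$$\sum_i\theta_iv_i=\frac aN\sum_iv_i$$

*whose support has size at most $(am+D(N-1))/N$. It can be computed in $O(D^2m+D^3\log^2N)$ steps.*

**Proof.** Put $v=(a/N)\sum_iv_i$. A *state* consists of an integer $n\ge1$ and a vector $\mu\in[0,n]^m$ with $\sum_i\mu_iv_i=nv$. Its *potential* is

$$\Phi=\sum_i\lceil\mu_i\rceil+D(n-1).$$

We start with $n=N$ and $\mu_i=a$ for all $i$, so that $\Phi/n$ equals the claimed bound. In a state with $n=1$, the vector $\mu$ can serve as $\theta$, and $\Phi$ is the size of its support. It therefore suffices to decrease $n$ without increasing $\Phi/n$.

Let $n\ge2$, $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. A splitting $\mu=\mu^1+\mu^2$ yields two states $(n_1,\mu^1)$ and $(n_2,\mu^2)$ iff $\sum_i\mu^1_iv_i=n_1v$ and, for every $i$,

$$\mu_i^1\in J_i:=\big[\max\{0,\mu_i-n_2\},\ \min\{\mu_i,n_1\}\big].$$

The proportional splitting $\mu^1=(n_1/n)\mu$ satisfies these conditions. We parametrize each $J_i$ affinely by $[0,1]$ and apply Lemma 2. This gives a valid splitting in which $\mu^1_i$ is an endpoint of $J_i$ for all but at most $D$ indices.

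At an endpoint, one of $\mu_i^1,\mu_i^2$ is an integer, and so $\lceil\mu^1_i\rceil+\lceil\mu^2_i\rceil=\lceil\mu_i\rceil$. For the other indices, the left-hand side exceeds the right-hand side by at most 1. The two new potentials thus satisfy

$$\Phi_1+\Phi_2\le\sum_i\lceil\mu_i\rceil+D+D(n-2)=\Phi.$$

Hence $\Phi_j/n_j\le\Phi/n$ for some $j\in\{1,2\}$, and we continue with that state.

There are at most $\lceil\log_2N\rceil$ rounds of $O(D^2m)$ steps each. The better time bound requires a more careful splitting, which is described in Appendix A. □

**Theorem 5.** *Every feasible point $x$ of every problem $\mathcal P$ satisfies $\sigma_q(x)\ge\rho\,\sigma(x)$. Given $\nabla f(x)$ and a direction of gain $\sigma(x)$, a set $I$ with $|I|\le q$ and $\sigma(x|I)\ge\rho\,\sigma(x)$ can be computed in $O(k^2m+k^3\log^2m)$ steps. For fixed $k$, it can be computed from $x$ and $\nabla f(x)$ in $O(m)$ steps.*

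**Proof.** Let $d^*$ be a direction of gain $\sigma(x)$, and let $(a,N)$ be admissible with $a/N=\rho$ and $N\le m$. Apply Lemma 4 to the vectors $v_i=d_i^*\cdot(A_i,c_i)\in\mathbb R^{k+1}$, and put $d_i=\theta_id_i^*$.

Each $d_i$ lies between $0$ and $d_i^*$, and $Ad=\rho Ad^*=0$. Thus $d$ is a direction, and its gain is $\rho\,\sigma(x)$. Its support $I$ satisfies

$$|I|\le\frac{am+(k+1)(N-1)}N\le\frac{sN+k+(k+1)(N-1)}N=q+1-\frac1N, \tag{4}$$

so that $|I|\le q$.

Computing $d^*$ is a linear program with $k$ equations and box constraints. For fixed $k$, such programs are solvable in $O(m)$ steps [14]. For $k=1$, this is a weighted median computation. □

## 4. Optimality of the rate

In our examples, the variables form $k+1$ blocks, and a direction must move every block by the same total amount. To achieve more than a fraction $\rho$ of the full gain, it needs more than a fraction $\rho$ of the variables in each block. The next lemma shows that the block sizes can always be chosen so that this takes more than $q$ variables.

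**Lemma 6.** *There exist positive integers $n_0,\dots,n_k$ with sum $m$ such that*

$$\sum_{j=0}^k\big(\lfloor\rho n_j\rfloor+1\big)\ge q+1. \tag{5}$$

**Proof.** Condition (5) says that $\sum_j\lfloor\rho n_j\rfloor\ge s$. This holds for every partition if $\rho=1$. Otherwise, write $\rho=a/N$ in lowest terms, so that $0<a<N$, and put

$$e:=am-sN.$$

Since $\rho\ge s/m$, we have $e\ge0$. Since some positive integer multiple of $(a,N)$ is admissible, we have $e\le k$.

Choose integers $a'$ and $0<N'<N$ with $a'N-aN'=1$. Then $a'/N'>\rho$, so the pair $(a',N')$ is not admissible:

$$e':=a'm-sN'\ge k+1.$$

From $a'N-aN'=1$, we get $e'N-eN'=m$ and $e'a-ea'=s$. These two equations can be written as

$$(m,s)=e\cdot(N-N',\,a-a')+(e'-e)\cdot(N,a).$$

Both vectors on the right are integer vectors $(n,z)$ with $n\ge1$ and $z\le\rho n$. For the first one, this follows from $a(N-N')-N(a-a')=1$.

We have thus written $(m,s)$ as a sum of $e'\ge k+1$ such vectors. Distribute them among $k+1$ non-empty groups, and let $(n_j,z_j)$ be the sum of group $j$. Then $\sum_jn_j=m$ and $\sum_j\lfloor\rho n_j\rfloor\ge\sum_jz_j=s$. □

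**Theorem 7.** *Let $\alpha>\rho(m,k,q)$.*

(1) *There exist a problem $\mathcal P$ with $m$ variables, $k$ equality constraints and positive definite $Q$, and a feasible point at which no set of size at most $q$ is $\alpha$-rate certifying.*

(2) *If $k=1$, such a point also exists, for every $C>0$, in a soft margin SVM with $m$ data points as in Example* 1.

**Proof.** Partition the indices into blocks $B_0,\dots,B_k$ with the sizes from Lemma 6.

(1) For $i\in B_j$, let $0\le x_i\le1/n_j$. The $k$ equations state that all block sums $\sum_{i\in B_j}x_i$ are equal. For $\delta>0$, let

$$f(x)=\frac\delta2\|x\|^2-\sum_{i\in B_0}x_i.$$

At $x=0$, the gain of a direction is its common block sum. If the gain exceeds $\rho$, the direction has more than $\rho n_j$ non-zero coordinates in every $B_j$. By (5), its support has more than $q$ elements. Hence $\sigma_q(0)\le\rho$.

The vector of all upper bounds is feasible, so $f(0)-f_*\ge1-\delta m/2$. For small $\delta$, we obtain $\sigma_q(0)<\alpha(f(0)-f_*)$.

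(2) Give exactly one index of $B_0$ the label $-1$, and exactly one index of $B_1$ the label $+1$. For $0<\eta<C$, define

$$x_i=l_i+\frac\eta{n_0},\quad g_i=\frac12\quad(i\in B_0),\qquad x_i=r_i-\frac\eta{n_1},\quad g_i=-\frac12\quad(i\in B_1).$$

The block sums of $x$ are $-(C-\eta)$ and $C-\eta$, so $x$ is feasible.

We choose the data so that $g$ becomes the gradient. Note that $g^\top x=-(C-\eta)$ and $y^\top x=\sum_i|x_i|\ge2(C-\eta)$. We may therefore define

$$\omega:=\sqrt{(g+y)^\top x}\ \ge\sqrt{C-\eta},\qquad t_i:=\frac{g_i+y_i}\omega.$$

Then $\sum_it_ix_i=\omega$, and the cost function in (2) has gradient $\omega t-y=g$ at $x$.

The gain of a direction $d$ is now $\sum_{i\in B_1}d_i=-\sum_{i\in B_0}d_i$. Since $d_i\le\eta/n_1$ on $B_1$ and $-d_i\le\eta/n_0$ on $B_0$, inequality (5) gives $\sigma_q(x)\le\rho\eta$ as before. The direction that attains all these bounds has gain $\eta$ and satisfies $|t^\top d|\le3\eta/\omega$. Thus

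$$f(x)-f_*\ge\eta-\frac{9\eta^2}{2(C-\eta)},$$

and the assertion follows for small $\eta$. □

Combining (3) with Theorems 5 and 7, we get our first main result.

**Corollary 8.** *Let $1\le k<q\le m$. The largest $\alpha$ such that an $\alpha$-rate certifying set of size at most $q$ exists at every feasible point of every problem $\mathcal P$ is $\rho(m,k,q)$. For SVM-optimization, it is the successor of $(q-1)/m$ in the Farey sequence of order $m$ if $\gcd(q-1,m)=1$, and it is $(q-1)/m$ otherwise.*

**Proof.** It remains to evaluate (1) for $k=1$. An admissible pair with $a/N>s/m$ satisfies $am-sN=1$. This equation has no solution if $\gcd(s,m)>1$. Otherwise, it has exactly one solution with $1\le N\le m$, and this solution defines the Farey successor of $s/m$. □

**Example 9.** For $m=10$, the best possible rates are as follows.

| $q$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
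| $k=1$ | 1/9 | 1/5 | 1/3 | 2/5 | 1/2 | 3/5 | 5/7 | 4/5 | 1 |
| $k=2$ | | 1/8 | 1/4 | 1/3 | 1/2 | 1/2 | 2/3 | 3/4 | 1 |
| $k=4$ | | | | 1/6 | 1/3 | 1/2 | 1/2 | 1/2 | 1 |

As in the last row, $\rho=1/2$ whenever $2k+2\ge m$ and $(m+k)/2\le q<m$. Indeed, $(1,2)$ is then admissible. If $a/N>1/2$, then $N\le2a-1$, and $s\le m-k-1$ gives

$$am-sN\ge a(2k+2-m)+(m-k-1)\ge k+1.$$

We also obtain the exact answer to the question studied in [1].

**Corollary 10.** *Let $m\ge D\ge2$, and let $0<\alpha\le1$ be real. Let $q_*$ be the least number such that any $m$ non-negative vectors in $\mathbb R^D$ include at most $q_*$ whose sum is coordinatewise at least $\alpha$ times the total. Then $q_*$ is the maximum of $\sum_j\lceil\alpha n_j\rceil$ over all partitions of $m$ into $D$ positive integers $n_j$.*

**Proof.** Taking $n_j$ copies of the $j$-th unit vector shows that $q_*$ is at least the maximum. Let $q\ge D$ be minimal with $\rho(m,D-1,q)\ge\alpha$. Lemma 4 and (4) give $q_*\le q$.

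It remains to find a partition with $\sum_j\lceil\alpha n_j\rceil\ge q$. If $q=D$, every partition will do. Otherwise, $\rho':=\rho(m,D-1,q-1)$ is smaller than $\alpha$, so that $\lceil\alpha n\rceil\ge\lfloor\rho'n\rfloor+1$ for all $n\ge1$. Now apply Lemma 6 with $q-1$ in place of $q$. □

## 5. Constraint matrices with short circuits

A *circuit* of a family of vectors is a minimal linearly dependent subfamily. Suppose that every circuit of the columns of $A$ has at most $\gamma$ elements. Every direction is a sum of at most $m$ directions that are supported on circuits [11]. Hence $\sigma_\gamma(x)\ge\sigma(x)/m$, however large $k$ may be. Since $\gamma\le k+1$, it is natural to guess that the guarantee $(q-k)/m$ can be improved to $(q-\gamma+1)/m$.

This guess fails already for *network constraints*, where $A$ is the vertex–arc incidence matrix of a directed multigraph without loops. Here the circuits are the cycles of the underlying undirected graph. In the examples below, the cost is linear, $b=0$, $l=0$ and $x=0$. The directions are then the non-negative circulations that respect the capacities $r$.

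**Example 11.** Let $n\ge 2$. Take vertices $o,p_1,\dots,p_n,z_1,\dots,z_n$ and all arcs $p_i\to z_j$, each with capacity 1. Add internally disjoint directed paths from $o$ to every $p_i$ and from every $z_j$ to $o$, each consisting of $n$ arcs of capacity $n$. Then $m=3n^2$, and all cycles have length at most $\gamma=4n$.

Let the gain be the total flow on the arcs $p_i\to z_j$, so that $\sigma(0)=n^2$. A circulation on at most $q$ arcs uses at most $q/n$ of the paths, and hence at most $(q/(2n))^2$ of the arcs $p_i\to z_j$. Therefore

$$\frac{\sigma_q(0)}{\sigma(0)}\le\frac{q^2}{4n^4}=\frac{12q}{\gamma^2}\cdot\frac qm.$$

Thus $q$ must be of order $\gamma^2$ before even a constant fraction of the rate $q/m$ is reached.

We now determine how large $\lambda$ must be if the rate $(q-\lambda)/m$ is to hold for all $q$. A recursive version of Example 11 doubles the loss with each level, while the cycles grow only by a constant number of arcs.

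**Theorem 12.** *For every $\gamma\ge10$, there exist a problem with linear cost, network constraints and circuits of size at most $\gamma$, a non-optimal feasible point $x$, and a number $q$ with $\gamma\le q\le m$ such that*

$$\sigma_q(x)\le\frac{q-2^{\lfloor\gamma/10\rfloor}/3}{m}\,\big(f(x)-f_*\big).$$

**Proof.** We define networks $G_h$ with two terminals, a source and a sink. The network $G_0$ is a single arc of capacity 1. For $h\ge1$, the network $G_h$ has source $o$, sink $z_0$ and further vertices $z_1,z_2,p_1,\dots,p_6$. It consists of the following parts:

- the 18 arcs $p_i\to z_j$, for $1\le i\le6$ and $0\le j\le2$, each of capacity $1/6$;
- for $1\le i\le 6$, a copy of $G_{h-1}$ with source $o$ and sink $p_i$, with all capacities halved;
- for $j=1,2$, a copy of $G_{h-1}$ with source $z_j$ and sink $o$.

The non-terminal vertices of each copy belong to no other part. By induction, saturating all arcs of $G_h$ gives a source–sink flow of value 1.

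**Claim 1.** In the undirected graph underlying $G_h$, every path between the terminals has length at most $5h+1$, and every cycle has length at most $10h$.

**Proof of Claim 1.** The case $h=0$ is clear. For $h\ge1$, all eight copies have $o$ as a terminal. A path from $o$ to $z_0$ therefore traverses exactly one copy and then stays in the bipartite graph formed by the 18 arcs. There it uses at most two arcs at each of $z_1,z_2$ and one at $z_0$. Its length is at most $(5h-4)+5$.

A cycle that is not contained in one copy traverses at most two copies and uses at most six of the 18 arcs. Its length is at most $2(5h-4)+6\le10h$. This concludes the proof of Claim 1.

Let $\psi(t):=\min\{t,1-t\}$. Given a non-negative flow within the capacities, the *load* $\theta_e\in[0,1]$ of an arc $e$ is its flow divided by its capacity.

**Claim 2.** Every such source–sink flow of value $\beta$ in $G_h$ satisfies $\sum_e\psi(\theta_e)\ge2^h\psi(\beta)$.

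**Proof of Claim 2.** The case $h=0$ is again clear. Let $h\ge1$, let $\theta_{ij}$ be the load of $p_i\to z_j$, and put

$$\xi_i=\frac13\sum_{j=0}^2\theta_{ij},\qquad\beta_j=\frac16\sum_{i=1}^6\theta_{ij}.$$

Then $\beta_0=\beta$. By flow conservation, the copy that starts in $z_j$ carries a flow of value $\beta_j$. The copy that ends in $p_i$ carries a flow of value $\xi_i/2$, which becomes $\xi_i$ when the halving is undone. By induction, it suffices to show that

$$\sum_{i=1}^6\psi(\xi_i)+\psi(\beta_1)+\psi(\beta_2)\ge2\psi(\beta_0). \tag{6}$$

Let $j\in\{1,2\}$. The difference $|\theta_{ij}-\theta_{i0}|$ is at most $\theta_{ij}+\theta_{i0}\le3\xi_i$. It is also at most $(1-\theta_{ij})+(1-\theta_{i0})\le3(1-\xi_i)$. Hence it is at most $3\psi(\xi_i)$. Since $\psi$ is 1-Lipschitz,

$$\psi(\beta_0)-\psi(\beta_j)\le|\beta_j-\beta_0|\le\frac12\sum_{i=1}^6\psi(\xi_i).$$

Adding these inequalities for $j=1,2$ gives (6) and concludes the proof of Claim 2.

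Now let $h=\lfloor\gamma/10\rfloor$, and let $M\ge8^h$ be the number of arcs of $G_h$. Add $12M$ parallel return arcs from the sink to the source, each of capacity $1/(12M)$. A cycle through a return arc has length at most $5h+2\le10h$, so all circuits have size at most $\gamma$. We have $m=13M$, and we put $q=6M\ge\gamma$.

Choose the linear cost so that the gain of a circulation is the sum of its loads. All arcs can be saturated simultaneously, and so $f(0)-f_*=m$.

Consider a circulation on at most $q$ arcs, and let $\beta$ be the value of its flow through $G_h$. The loads of the return arcs add up to $12M\beta$, so $\beta\le1/2$. There are two cases.

- If $\beta<1/3$, the gain is at most $4M+M=q-M\le q-2^h$.
- If $\beta\ge1/3$, we use that every arc in the support satisfies $\theta_e\le1-\psi(\theta_e)$, while $\psi(\theta_e)=0$ outside the support. By Claim 2, the gain is at most $q-2^h\psi(\beta)\le q-2^h/3$.

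Hence $\sigma_q(0)\le q-2^h/3$. □

The loss in Theorem 12 is additive. Unlike the loss in Example 11, it is small compared with the value of $q$ at which it occurs.

We finally show that the loss is bounded in terms of $\gamma$ alone. Recall that two members of a family of vectors lie in the same *component* if they are the same member or lie in a common circuit. The spans of the components form a direct sum. A family with a single component is *connected*. The following is known.

**Lemma 13.**

(1) (Seymour; see [4].) *Let $Z$ be a largest circuit of a connected family of vectors. Modulo the span of $Z$, the remaining members have no circuit of size $|Z|$ or more.*

(2) ([2].) *If a 2-connected graph has no cycle longer than $\gamma$, then its treedepth is at most $\gamma$. That is, there is a rooted tree on its vertex set, with at most $\gamma$ levels, such that every edge of the graph joins a vertex to one of its ancestors.*

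**Theorem 14.** *Let $\gamma\ge2$, and suppose that all circuits of the columns of $A$ have size at most $\gamma$. Then, for every feasible $x$ and every $q\le m$,*

$$\sigma_q(x)\ge\frac{q-\lambda}m\,\sigma(x)$$

*holds with $\lambda=2\cdot\gamma!$. For network constraints, it also holds with $\lambda=2^{\gamma+1}$.*

**Proof.** We may assume $q>\lambda$. Let $d^*$ be a direction of gain $\sigma(x)$, and put

$$u_i=d_i^*A_i,\qquad v_i=(u_i,\ c_id_i^*,\ 1)\in\mathbb R^{k+2}.$$

Then $\sum_iu_i=0$, and the circuits of the family $(u_i)$ have size at most $\gamma$.

We start with $\theta_i=(q-\lambda)/m$ for all $i$. We will change $\theta$ within $[0,1]^m$, preserving $\sum_i\theta_iv_i$, until at most $\lambda$ coordinates are fractional. Since $\sum_i\theta_i=q-\lambda$ is preserved, the support of $\theta$ then has size at most $q$. The vector with coordinates $\theta_id^*_i$ is a direction of gain $\sigma(x)(q-\lambda)/m$, as required.

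At any time, some indices are *frozen* at 0 or 1, and the others are partitioned into *groups*. We maintain a subspace $W\subseteq\mathbb R^k$, initially $\{0\}$, with the following property:

$(*)$ For every group $K$, the vector $\theta$ is constant on $K$, and $\sum_{i\in K}u_i\in W$.

The group sums $\sum_{i\in K}v_i$ thus lie in a space of dimension $D:=\dim W+2$. A *rounding step* applies Lemma 2 to these sums and freezes the groups whose coefficient is 0 or 1. At most $D$ groups survive. Between rounding steps, we enlarge $W$ and refine the surviving groups, until all groups are singletons.

*General matrices.* The groups are the components of the family of non-frozen vectors $u_i$, taken modulo $W$. The sum of this family is zero modulo $W$. Since the spans of the components form a direct sum, the same holds for each component. It therefore remains true when whole groups are frozen.

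Suppose that all circuits of the family have size at most $j$, where $j\ge2$. Perform a rounding step. In each surviving group that has a circuit of size $j$, choose one such circuit and add its vectors to $W$. Each circuit raises the dimension by at most $j-1$, so $D$ grows to at most $D+D(j-1)=jD$.

By the direct sum property, each group is affected only by its own circuit. Hence the new components refine the old ones, and $(*)$ persists. The members of the chosen circuits become zero vectors, which are circuits of size 1. By Lemma 13(1), all circuits now have size at most $j-1$.

After the rounds $j=\gamma,\dots,2$, all groups are singletons and $D\le2\cdot\gamma!$. A last rounding step leaves at most $D$ fractional coordinates.

*Network constraints.* Partition the arcs into the blocks of the underlying graph. Every cycle lies in one block, so $\sum_{i\in B}u_i=0$ for each block $B$. Fix a tree as in Lemma 13(2) for every block. For a block with only two vertices, a tree with two levels will do.

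For a vertex $z$ of $B$, let $K(B,z)$ consist of the arcs of $B$ that have an endpoint in the subtree rooted at $z$. The vector $\sum_{i\in K(B,z)}u_i$ vanishes on this subtree, so it is supported on the proper ancestors of $z$. Initially, the groups are the blocks, that is, the sets $K(B,z)$ with $z$ the root. Whenever $K(B,z)$ is a group, $W$ will contain the unit vectors of all proper ancestors of $z$.

In each round, we perform a rounding step and treat every surviving group $K(B,z)$ as follows. We add the unit vector of $z$ to $W$. We then split the group into the sets $K(B,z')$ for the children $z'$ of $z$, and the single arcs that join $z$ to its proper ancestors. These single arcs need no further treatment. Property $(*)$ is preserved, and $D$ at most doubles.

After $\gamma$ rounds, all groups are single arcs and $D\le2^{\gamma+1}$. A last rounding step completes the proof. □

Theorems 12 and 14 yield our second main result.

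**Corollary 15.** *For network constraints with circuits of size at most $\gamma$, the least $\lambda$ such that the rate $(q-\lambda)/m$ can be guaranteed for all $q\le m$ is $2^{\Theta(\gamma)}$. For arbitrary matrices with circuits of size at most $\gamma$, it lies between $2^{\Omega(\gamma)}$ and $2\cdot\gamma!$.*

## 6. Future research

Corollary 15 leaves a factor $\log\gamma$ in the exponent for general matrices. It would also be useful to know how large $q$ must be, in terms of $\gamma$, before the rate $q/(2m)$ can be guaranteed. For networks, Example 11 and Theorem 14 place this size between $\Omega(\gamma^2)$ and $2^{\gamma+2}$. Finally, our sets for different values of $q$ need not be nested. We do not know the best rates that the prefixes of a single ordering of the variables can achieve.

## Appendix A. Proof of the time bound in Lemma 4

In a state $(n,\mu)$, call an index $i$ *closed* if $\mu_i\in\{0,n\}$, and *open* otherwise. For a closed index, $J_i$ is a single point, the index is closed in both new states, and its final value is already known. To evaluate the potential, we need only the number of closed indices with $\mu_i=n$. A round with $m'$ open indices therefore takes $O(D^2(m'+1))$ steps. We will choose the splitting so that *both* new states have few open indices.

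Call an open index *regular* if $\mu_i$ is an integer. Splitting an integer at an endpoint of $J_i$ produces two integers. After $t$ rounds, there are thus at most $Dt$ open indices that are not regular.

Since $n_1-n_2\le1$, a regular index satisfies $\mu_i\le n_2$ or $\mu_i\ge n_1$. We parametrize $J_i$ by $\tau_i\in[0,1]$ as follows:

$$\mu^1_i=\begin{cases}\tau_i\mu_i&\text{if }\mu_i\le n_2,\\ n_1-\tau_i(n-\mu_i)&\text{otherwise.}\end{cases}$$

In both cases, the following holds:

- The proportional splitting corresponds to $\tau_i=n_1/n\in[1/2,2/3]$.
- If $\tau_i=0$, then $i$ is closed in the first new state.
- If $\tau_i=1$, then $i$ is closed in the second new state.

For the other open indices, any affine parametrization will do.

We apply Lemma 2 twice. The first application uses one additional coordinate, which preserves the sum of the $\tau_i$ over the regular indices. It leaves at most $D+1$ fractional parameters. If there are $R$ regular indices, then at most $2R/3+D+1$ of them now have $\tau_i>0$, and at most $R/2+D+1$ have $\tau_i<1$.

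The second application drops the additional coordinate and leaves at most $D$ fractional parameters, as the proof of Lemma 4 requires. It changes only fractional parameters, so neither of the two counts increases.

Whichever new state is chosen, the number $m_t$ of open indices after $t$ rounds therefore satisfies

$$m_0\le m,\qquad m_{t+1}\le\tfrac23m_t+D(t+1)+1.$$

Summing over at most $\lceil\log_2N\rceil$ rounds gives $\sum_t m_t=O(m+D\log^2N)$. The total number of steps is $O(D^2m+D^3\log^2N)$. □
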